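# A Critical Bandwidth for Exponentially Tilted Kernel Imputation in Functional Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel imputation for nonignorable missing responses multiplies each kernel weight by an exponential tilt in the response. We determine how far the bandwidth $h$ of this method can be reduced in functional linear regression. We assume normal errors, a Lipschitz covariate effect in the propensity score, and independent, identically distributed log-concave scores with eigenvalues of order $j^{-a}$, $a>1$. For the Gaussian kernel and the full $L^2$ distance, we find an explicit critical bandwidth $h_c\asymp(\log n)^{-a/2}$ such that the imputation delivers only the fraction $\alpha=\lim\min(1,h^2/h_c^2)$ of the tilt supplied to it. If $\alpha<1$ and the true tilt is nonzero, the regression estimator that uses the true tilt is inconsistent at every truncation level. If $0<\alpha<1$ and the tilt is instead estimated from a growing follow-up sample, that estimate is inflated by the factor $1/\alpha$, and the regression estimator is consistent under suitable truncation. We also show that, with a known nonzero tilt, no vanishing bandwidth sequence gives an error of smaller order than $(\log n)^{-(a-1)/2}$ uniformly over Lipschitz propensity functions. These lower bounds concern kernel imputation and not arbitrary estimators.

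**Keywords:** Bandwidth; exponential tilting; functional data; nonignorable missing data; Poisson–Dirichlet distribution; small ball probability

## 1. Introduction

Curves and images are widely used to predict clinical scores, often through a functional linear model (Hall and Horowitz, 2007). Whether a score is recorded may depend on its value. In the exponential tilting model of Kim and Yu (2011), the conditional law of a missing response $Y$ is that of an observed response reweighted by $e^{\gamma Y}$. A missing value can then be imputed by a kernel average over respondents, with each weight multiplied by the same factor. Tang et al. (2014) extended this method to estimating equations with finite-dimensional covariates. Ferraty et al. (2013) treated functional covariates under missingness at random (MAR).

Li et al. (2018) brought tilted imputation to functional linear regression. Their theory takes $\gamma$ as known and the kernel as compactly supported. It yields an error bound containing $h+\{n\psi(h)\}^{-1/2}$, where $\psi$ is a small ball probability. Their simulations use the Gaussian kernel with $h\propto n^{-1/3}$, far below the range of that theory. Two questions follow. How small can $h$ be, and can the term $h$ in the bound be improved?

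The closest work on very small bandwidths concerns growing dimension. Biroli and Mézard (2024) showed that a kernel density estimate behaves like the random energy model of Derrida (1981), so that a few observations carry the weight below a critical bandwidth. Zavatone-Veth and Pehlevan (2024) made a related analysis of kernel regression on high-dimensional spheres. We borrow this viewpoint, together with the behavior of Poisson–Dirichlet weights under random multipliers, which is familiar from spin glass theory (Ruelle, 1987; Bolthausen and Sznitman, 1998). Neither kernel paper involves missing data or weights that depend on the response. In our problem this dependence changes the limit of the estimator, even after averaging over all nonrespondents.

Under the assumptions of Section 3, we obtain three results.

1. With the Gaussian kernel, a working tilt $t$ acts asymptotically as the tilt $\alpha t$, where $\alpha=\lim\min(1,h^2/h_c^2)$. With the true tilt $\gamma\ne0$, consistency is attainable if and only if $\liminf h/h_c\ge1$. Under MAR there is no such threshold.
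2. For $0<\alpha<1$, estimating the tilt from a follow-up sample restores consistency. Estimated weights are known to improve efficiency in other problems (Hirano et al., 2003). Here they remove an asymptotic bias.
3. With a known nonzero tilt, the term $h$ in the bound of Li et al. (2018) cannot be replaced by $o(h)$ uniformly over Lipschitz propensity functions. A corresponding logarithmic lower bound holds for the Gaussian kernel at every vanishing bandwidth.

Section 2 describes the model and the estimator, and Section 3 states the results. Section 4 works out a Brownian motion example. All proofs are in the Supplementary Material, which follows Section 4.

## 2. Tilted Kernel Imputation for Missing Responses

### 2.1 Model Setup

Let $(\delta_i,X_i,Y_i)$, $i\le n$, be independent copies of $(\delta,X,Y)$. Here $X=(Z,W)\in L^2[0,1]\times\mathbb R^p$, the first element of $W$ is 1, and $Y$ is observed when $\delta=1$. The model is
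$$Y=\mu(X)+\varepsilon,\qquad \mu(X)=\langle\theta_0,Z\rangle+\beta_0^TW,\tag{2.1}$$
$$\operatorname{logit}\Pr(\delta=1\mid X,Y)=G(X)+\phi Y,\tag{2.2}$$
where $\varepsilon\sim N(0,\sigma^2)$ is independent of $X$ and $\sigma>0$. The true tilt is $\gamma=-\phi$.

For $t\in\mathbb R$ and a function $f=f(X,Y)$, define
$$m_tf(x)=\frac{E(\delta e^{tY}f\mid X=x)}{E(\delta e^{tY}\mid X=x)},\qquad P_tf=E\{\delta f+(1-\delta)m_tf(X)\}.$$
By (2.2), $m_\gamma f(x)=E(f\mid X=x,\delta=0)$. Thus $P_\gamma$ is the true law of $(X,Y)$, while $P_0$ is the law implied by a MAR analysis. Every $P_t$ gives $X$ its true marginal law.

### 2.2 Estimation Method

**2.2.1 Estimating Equations.** Fix $w_0\in(0,1)$. For $x=(z,w)$, write $\|x\|=w_0\|z\|+(1-w_0)\|w\|$, and let $D_{il}=\|X_i-X_l\|$. Given a kernel $K$ and a working tilt $t$, unit $i$ gives donor $l\ne i$ the weight
$$\omega_{il}(t)=\frac{\delta_le^{tY_l}K(D_{il}/h)}{\sum_{j\ne i}\delta_je^{tY_j}K(D_{ij}/h)},$$
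with $0/0=0$. The imputed empirical measure is
$$\hat P_tf=\frac1n\sum_{i=1}^n\Big\{\delta_if(X_i,Y_i)+(1-\delta_i)\sum_{l\ne i}\omega_{il}(t)f(X_l,Y_l)\Big\}.$$

Let $(\hat\lambda_j,\hat v_j)$ be the eigenpairs of the sample covariance operator of $Z$. For a truncation level $k$, the estimator of Li et al. (2018) consists of $\hat\beta$ and $\hat\theta=\sum_{j\le k}\hat r_j\hat v_j$ solving
$$\hat\lambda_j\hat r_j=\hat P_t\{\langle Z,\hat v_j\rangle(Y-\hat\beta^TW)\},\quad j\le k,\qquad \hat P_t\{W(Y-\hat\beta^TW-\langle\hat\theta,Z\rangle)\}=0.\tag{2.3}$$
We denote its error by $\mathcal E=(\|\hat\beta-\beta_0\|^2+\|\hat\theta-\theta_0\|^2)^{1/2}$.

**2.2.2 Selection of the Tilting Parameter.** Suppose that the response of a nonrespondent is retrieved when $\delta_i^*=1$. The $\delta_i^*$ are independent Bernoulli$(\nu_n)$ variables, independent of the sample. Kim and Yu (2011) and Li et al. (2018) estimate $\gamma$ by a root $\hat\gamma$ of
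$$U(t)=\frac1{n\nu_n}\sum_{i=1}^n(1-\delta_i)\delta_i^*\Big\{Y_i-\sum_{l\ne i}\omega_{il}(t)Y_l\Big\}.\tag{2.4}$$

## 3. Theoretical Results

We use the following assumptions.

(C.1) $Z=\sum_j\sqrt{\lambda_j}\,\xi_jv_j$ for an orthonormal basis $\{v_j\}$. The $\xi_j$ are independent copies of a variable $\xi$ with mean zero, unit variance and a log-concave density. The $\lambda_j$ decrease strictly, and $\lambda_j\sim c_0j^{-a}$ with $c_0>0$ and $a>1$.

(C.2) If $p>1$, the last $p-1$ elements of $W$ have a log-concave density and are independent of $Z$.

(C.3) $G$ is Lipschitz continuous.

(C.4) $K(u)=\exp(-u^2/2)$, and the bandwidth $h=h_n\to0$ is nonrandom.

**Remark 1.** Assumption (C.1) covers Brownian motion and bounded processes with uniform scores. We use the full $L^2$ distance, as in Assumption (B.4) and Corollary 1 of Li et al. (2018). Distances built from a few principal components are not covered.

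Let $\ell(u,y)=-\log E\exp\{-u(\xi-y)^2/2\}$. The critical bandwidth is
$$h_c=\Big\{\frac{(a-1)A}{a\log n}\Big\}^{a/2},\qquad\text{where}\quad A=\int_0^\infty E\,\ell(w_0^2c_0y^{-a},\xi)\,dy\in(0,\infty).\tag{3.1}$$
Whenever $\alpha$ appears, we assume that
$$\min(1,h^2/h_c^2)\to\alpha\in[0,1].$$
Every bandwidth sequence has a subsequence with this property.

**Theorem 1.** *Suppose that (C.1)–(C.4) hold. Let $\hat t$ be any sequence of random variables converging in probability to $t\in\mathbb R$. For every continuous $f$ of polynomial growth in $\|x\|+|y|$,*
$$\hat P_{\hat t}f\to P_{\alpha t}f\quad\text{in probability}.$$
*Moreover, $\hat\alpha=1-n^{-1}\sum_i\sum_{l\ne i}\omega_{il}(0)^2$ converges to $\alpha$ in probability.*

**Remark 2.** For $0<\alpha<1$, the kernel weights of the nearest neighbors behave like $T_k^{-1/\alpha}$, where $T_1<T_2<\cdots$ is a Poisson process. Multiplying a weight by $e^{tY}$ amounts to dividing $T_k$ by $e^{\alpha tY}$. The chance that a donor is selected is therefore multiplied by only $e^{\alpha tY}$. For $t=0$ the limit does not depend on $\alpha$, so the threshold is specific to nonignorable missingness.

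The resulting bias in the regression function is
$$b_\alpha(x)=\Pr(\delta=0\mid X=x)\{m_{\alpha\gamma}Y(x)-m_\gamma Y(x)\}.$$

**Theorem 2.** *Suppose that (C.1)–(C.4) hold, and use the true tilt $t=\gamma$ in (2.3).*

*(i) For fixed $k$, the estimator converges in probability to the population least squares coefficients of $\mu(X)+b_\alpha(X)$ on $W,\langle Z,v_1\rangle,\dots,\langle Z,v_k\rangle$.*

*(ii) Simultaneously for all $k$ and all solutions of (2.3),*
$$\mathcal E\ \ge\ (1-\alpha)\,\frac{|\phi|\sigma^2\Pr(\delta=0)}{(1+\phi^2\sigma^2/4)\|EW\|}-o_p(1).$$

*(iii) If $\phi\ne0$, there is a sequence $k_n$ giving $\mathcal E=o_p(1)$ if and only if $\liminf h/h_c\ge1$.*

The next result shows that an estimated tilt can succeed where the true one fails.

**Theorem 3.** *Suppose that (C.1)–(C.4) hold and $n\nu_n\to\infty$.*

*(i) If $\alpha>0$, then (2.4) has a root with probability tending to one, and any root $\hat\gamma$ converges in probability to $\gamma/\alpha$. With $t=\hat\gamma$, or with $t=\gamma/\hat\alpha$, there is a sequence $k_n\to\infty$ giving $\mathcal E=o_p(1)$.*

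*(ii) If $\alpha=0$ and $\phi\ne0$, then the probability that (2.4) has a root in any given bounded interval tends to zero.*

**Remark 3.** For $0<\alpha<1$, the estimate $\hat\gamma$ is a valid calibration constant, but it overstates the departure from MAR by the factor $1/\alpha$. The statistic $\hat\alpha$ detects this without any follow-up data.

Finally, we consider rates of convergence. As in Li et al. (2018), a kernel is of type I if $c_11_{[0,1]}\le K\le c_21_{[0,1]}$ for some $c_1,c_2>0$. Define
$$F_x(\tau)=\Pr(\|X-x\|^2/2\le\tau).$$

**Theorem 4.** *Suppose that (C.1) holds, $p=1$, $\theta_0=0$, $\beta_0=0$, $\phi\ne0$ and $t=\gamma$. Let $h\to0$ be nonrandom, and consider either of two cases:*

*(a) $K$ is Gaussian, and $r_n=\max(h,h_c)^{1-1/a}$;*

*(b) $K$ is of type I, $nF_X(h^2/2)\to\infty$ in probability, and $r_n=h$.*

*Then there are a constant $c>0$ and 1-Lipschitz functions $G_n$ with $0\le G_n\le r_n$ such that, under $G=G_n$,*
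$$\Pr\{\mathcal E\ge cr_n\text{ for all }k\text{ and all solutions of (2.3)}\}\to1.$$
*In both cases, $\liminf r_n(\log n)^{(a-1)/2}>0$.*

**Remark 4.** The condition in (b) follows from the requirement $n\psi(h)\to\infty$ of Li et al. (2018), with the infimum defining $\psi$ taken over the support of $X$. Hence the term $h$ in their Theorem 2 cannot be replaced by $o(h)$ uniformly over Lipschitz $G$. This is so even though the model has no signal and $G_n\to0$ uniformly. The function $G_n$ depends on $n$, so the bound is not a statement about one fixed $G$.

The construction uses the fact that donors are systematically smoother than the curves they replace. A related phenomenon in source coding is that the best-matching codeword has an atypical empirical distribution (Zamir and Rose, 2001).

## 4. Application to a Brownian Motion Design

For Gaussian scores, $E\ell(u,\xi)=\{\log(1+u)+u/(1+u)\}/2$. Therefore
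$$A=(w_0^2c_0)^{1/a}\frac{(a+1)\pi}{2a\sin(\pi/a)}.$$
Brownian motion has $a=2$ and $c_0=\pi^{-2}$, which gives
$$h_c=\frac{3w_0}{8\log n}.$$

The first simulation design of Li et al. (2018) has a Brownian predictor, an independent normal covariate, a linear $G$ and $\phi>0$. It uses the Gaussian kernel with $w_0=1/2$ and $h=\sigma n^{-1/3}$. With continuously observed curves and the distance of Section 2, this design satisfies (C.1)–(C.4) with $\alpha=0$. By Theorem 1, imputation with the true tilt then has the same limit as MAR imputation.

The bias also reaches the slope function. We have $b_0(x)=B\{G(x)+\phi\mu(x)\}$, where
$$B(u)=\frac{E\{\varepsilon\operatorname{expit}(u+\phi\varepsilon)\}}{E\operatorname{expit}(u+\phi\varepsilon)}.$$
Its derivative is a weighted covariance of $\varepsilon$ and $1-\operatorname{expit}(u+\phi\varepsilon)$, and so is negative. Let $g_0$ be the functional coefficient of $G$. By Theorem 2(i) and Stein's identity, for fixed $k$ the estimator $\hat\theta$ converges to the projection of
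$$\theta_0+E[B'\{G(X)+\phi\mu(X)\}]\,(g_0+\phi\theta_0)$$
on $v_1,\dots,v_k$. In their design $g_0+\phi\theta_0\ne0$.

These conclusions are asymptotic. At their sample sizes of 300 and 600, $h$ still exceeds the first-order value (3.1), and we make no claim about their numerical results.

## Supplementary Material

Throughout, $c$ and $C$ are positive constants that may change from line to line. Log-concave densities are bounded and have all moments, so $\|X\|$ has all moments. Define
$$\Lambda_z(s)=-\log E\exp(-sw_0^2\|Z-z\|^2/2).$$

### S.1 Lemmas

The first lemma concerns small balls around a random center. For Gaussian measures, such balls were studied by Dereich (2003). The local regularity of small ball functions was studied by Mas (2012); here it follows from log-concavity.

**Lemma 1.** *Under (C.1) and (C.2), the following hold.*

*(i) $\{E\Lambda_Z(s)^q\}^{1/q}\le C_qs^{1/a}$ for $s,q\ge1$.*

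*(ii) For almost every $x=(z,w)$, we have $\Lambda_z(s)\sim As^{1/a}$ as $s\to\infty$, and*
$$-\log F_x(\tau)\sim(a-1)(A/a)^{a/(a-1)}\tau^{-1/(a-1)}\quad\text{as }\tau\to0.\tag{S.1}$$

*(iii) For such $x$, $F_x$ is continuous and log-concave. Define $\tau_n(u)$ by $nF_x\{\tau_n(u)\}=u$. Let $\tau_n=\tau_n(1)$, and let $\rho_n$ be the right derivative of $\log F_x$ at $\tau_n$. Then $\rho_n\sim h_c^{-2}$, and $\{\tau_n(u)-\tau_n\}/h_c^2\to\log u$ locally uniformly in $u>0$.*

*Proof.* We have $\Lambda_Z(s)=\sum_j\ell(sw_0^2\lambda_j,\xi_j)$, a sum of independent terms. Jensen's inequality gives $0\le\ell(u,y)\le u(1+y^2)/2$.

For $u>1$, partition the line into intervals of length $u^{-1/2}$, and let $p_u(y)$ be the probability of the interval containing $y$. Then $\ell(u,y)\le1/2-\log p_u(y)$. For $v\ge0$,
$$\Pr\{p_u(\xi)\le e^{-v}\}\le\Pr(|\xi|>e^{v/2})+(2e^{v/2}\sqrt u+2)e^{-v}\le5\sqrt u\,e^{-v/2}.$$
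Thus $\{E\ell(u,\xi)^q\}^{1/q}\le C_q\log(1+u)$ for all $u>0$. Minkowski's inequality proves (i), and the same bound gives $\operatorname{Var}\Lambda_Z(s)\le Cs^{1/a}$.

By dominated convergence of Riemann sums, $E\Lambda_Z(s)\sim As^{1/a}$. Chebyshev's inequality and the Borel–Cantelli lemma give $\Lambda_Z(s)\sim As^{1/a}$ almost surely along $s=m^{2a}$, $m\in\mathbb N$. Monotonicity extends this to all $s$.

De Bruijn's Tauberian theorem (Bingham et al., 1987, Theorem 4.12.9) states that, for $H\ge0$, the relation $-\log Ee^{-sH}\sim As^{1/a}$ implies that $-\log\Pr(H\le\tau)$ is asymptotic to the right side of (S.1). This proves (ii) when $p=1$. For general $p$ and $0<\eta<1$, the probability $\Pr(\|X-x\|\le r)$ lies between
$$\Pr\{w_0\|Z-z\|\le(1-\eta)r\}\Pr(\|W-w\|\le\eta r)\quad\text{and}\quad\Pr(w_0\|Z-z\|\le r).$$
For almost every $w$, the factor involving $W$ is at least a constant times $r^{p-1}$ as $r\to0$. Letting $\eta\to0$ gives (S.1).

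The set $\{(x',\tau):\|x'-x\|^2/2\le\tau\}$ is convex, and marginals of log-concave functions are log-concave (Prékopa, 1973). Hence $F_x$ is log-concave if the distance uses only finitely many scores. Passing to the decreasing limit gives log-concavity of $F_x$ itself. By (S.1), $F_x$ is positive on $(0,\infty)$ and $F_x(0+)=0$, so it is continuous.

The derivative of $\log F_x$ is monotone, so (S.1) may be differentiated:
$$(\log F_x)'(\tau)\sim\{A/(a\tau)\}^{a/(a-1)}.$$
By (S.1) again, this is asymptotic to $h_c^{-2}$ at $\tau_n(u)$, locally uniformly in $u$. Integrating between $\tau_n$ and $\tau_n(u)$ proves (iii). ∎

In Lemmas 2 and 3, $K$ is Gaussian or of type I, $h\le1$, and (C.1) and (C.2) hold. The constants are uniform over all $G$ with $|G(x)|\le C_0(1+\|x\|)$.

**Lemma 2.** *Fix $t$, $t_0>0$ and $q\ge1$.*

*(i) Suppose that $\iota_l\ge0$ depends on $(\delta_l,\varepsilon_l)$ only through $B_l=\delta_le^{t\varepsilon_l}$, and is nondecreasing and concave in $B_l\in[0,\infty)$. Then*
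$$E(\iota_l|\varepsilon_l|^q)\le CE\{\iota_l(1+\|X_l\|)^q\}.$$
*If $\mu$ and $G$ are bounded, the right side can be replaced by $CE\iota_l$.*

*(ii) $E\sup_{|t|\le t_0}\sum_l\omega_{1l}(t)(1+\|X_l\|+|Y_l|)^q\le C$.*

*Proof.* (i) Let $\mathcal F_l$ be generated by all variables other than $(\delta_l,\varepsilon_l)$. Concavity and monotonicity give $\iota_l(B_l)\le(1+B_l)\iota_l(1)$. Also,
$$E(\iota_l\mid\mathcal F_l)\ge\iota_l(1)\Pr(\delta_l=1,\ t\varepsilon_l\ge0\mid X_l)\ge c\,e^{-C\|X_l\|}\iota_l(1).$$
Hence, for $f\ge0$ that may depend on $X_l$,
$$E\{\iota_lf(\varepsilon_l)\mid\mathcal F_l\}\le Ce^{C\|X_l\|}\,E\{(1+e^{t\varepsilon_l})f(\varepsilon_l)\mid X_l\}\,E(\iota_l\mid\mathcal F_l).$$
Take $f(y)=|y|^q1\{|y|>C'(1+\|X_l\|)\}$ with $C'$ large. The Gaussian tail absorbs the factor $e^{C\|X_l\|}$, which proves the first claim. If $\mu$ and $G$ are bounded, that factor is absent and we take $f(y)=|y|^q$.

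(ii) We first treat $\|X_l\|^q$. For a type I kernel, $\|X_l\|\le\|X_1\|+1$ whenever $\omega_{1l}>0$.

For the Gaussian kernel, choose $M$ so that, outside an event of probability $Ce^{-cn}$, at least $cn$ indices $l\ge2$ satisfy $\delta_l=1$, $\|X_l\|\le M$ and $|Y_l|\le M$. The exceptional event contributes $O(1)$ by the Cauchy–Schwarz inequality. Put $R_0=2(\|X_1\|+M)$. Donors with $D_{1l}\le R_0$ satisfy $\|X_l\|\le3R_0/2$. The remaining donors satisfy $\|X_l\|\le3D_{1l}/2$, and
$$\omega_{1l}(t)\|X_l\|^q\le Cn^{-1}e^{t_0|Y_l|}D_{1l}^q\exp\{-3D_{1l}^2/(8h^2)\}\le Cn^{-1}e^{t_0|\varepsilon_l|}.$$
Summing and taking expectations gives the bound for $\|X_l\|^q$.

Next, $\sum_l\omega_{1l}(t)(Y_l^+)^q$ is nondecreasing in $t$, and $\sum_l\omega_{1l}(t)(Y_l^-)^q$ is nonincreasing. It therefore suffices to consider $t=\pm t_0$, where (i) applies with $\iota_l=\omega_{1l}$. ∎

**Lemma 3.** *Fix $t$ and let $\chi_n=E\sum_{l\ge3}\omega_{1l}\omega_{2l}$. If $|f|\le1$, then both $\hat P_tf$ and $n^{-1}\sum_i\sum_l\omega_{il}^2$ have variance at most $C(n^{-1}+\chi_n)$. For every $\eta>0$ and $d\in\mathbb N$,*
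$$\chi_n\le C_d\eta^d+2E\sum_l\omega_{1l}1(D_{1l}>\eta).\tag{S.2}$$

*Proof.* Deleting observation $l$ changes the weight vector of unit $i$ by at most $2\omega_{il}$ in $\ell^1$. Keeping the divisor $n$, either statistic therefore changes by at most $n^{-1}(1+4\sum_{i\ne l}\omega_{il})$. Also,
$$\sum_lE\Big(\sum_{i\ne l}\omega_{il}\Big)^2\le n+n^2\chi_n.$$
The Efron–Stein inequality gives the variance bound.

If a donor lies within $\eta$ of both $X_1$ and $X_2$, then $D_{12}\le2\eta$. This event has probability at most $C_d\eta^d$, because the first $d$ scores have a bounded joint density. This proves (S.2). ∎

**Lemma 4.** *Under (C.1)–(C.4), let $x$ be as in Lemma 1 and condition on $X_1=x$. For every fixed $t$ and every bounded continuous $f$,*
$$E\sum_l\omega_{1l}(t)f(X_l,Y_l)\to m_{\alpha t}f(x),\qquad E\sum_l\omega_{1l}(t)^2\to1-\alpha.$$

*Proof.* Write $H_l=D_{1l}^2/2$ and $V_l=\delta_le^{tY_l}$. With constants depending on $x$,
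$$E(V_l+V_l^2\mid X_l)\le Ce^{CH_l}.\tag{S.3}$$

Order the indices $l\ge2$ by distance. The variables $nF_x(H_{(k)})$ converge jointly in law to the points $T_1<T_2<\cdots$ of a unit-rate Poisson process. By Lemma 1(iii),
$$(H_{(k)}-\tau_n)/h_c^2\Rightarrow\log T_k.\tag{S.4}$$
For fixed $k$, $X_{(k)}\to x$ in probability, and the conditional law of $(\delta,Y)$ is continuous in $x$ in total variation. Hence, jointly with (S.4), the marks $(\delta_{(k)},Y_{(k)})$ converge to independent marks with the law of $(\delta,Y)$ given $X=x$. The limiting marks are independent of $\{T_k\}$.

*Case $0<\alpha<1$.* The weights are proportional to $\tilde\omega_l=V_l\exp\{-(H_l-\tau_n)/h^2\}$. Log-concavity gives $nF_x(\tau_n+v)\le e^{\rho_nv}$. Put $s=h^{-2}-C$, with $C$ from (S.3). Integration by parts gives, for $M>0$,
$$E\sum_l\tilde\omega_l1(H_l>\tau_n+Mh_c^2)\le C\int_{Mh_c^2}^\infty se^{-(s-\rho_n)v}\,dv\to\frac{Ce^{-(1/\alpha-1)M}}{1-\alpha}.$$
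The number of indices with $H_l\le\tau_n+Mh_c^2$ is bounded in probability. Together with (S.4), this shows that $(\tilde\omega_{(k)})_k$ converges in law in $\ell^1$ to $(V_kT_k^{-1/\alpha})_k$, jointly with the marks.

By the Poisson mapping theorem, the pairs $(T_kV_k^{-\alpha},Y_k)$ with $V_k>0$ form a Poisson process with intensity
$$dv\times E(\delta e^{\alpha tY};\,Y\in dy\mid X=x).$$
This intensity is a product measure. After ordering by the first coordinate, the marks are therefore independent draws from the law defining $m_{\alpha t}$, and they are independent of the weights.

The weights are the $(-1/\alpha)$th powers of the points of a homogeneous Poisson process. After normalization they have the Poisson–Dirichlet$(\alpha,0)$ law, whose expected sum of squares is $1-\alpha$ (Pitman and Yor, 1997). Bounded convergence gives both claims.

*Case $\alpha=0$.* Let $k^*$ be the rank of the nearest respondent; it is bounded in probability. At bandwidth $h'=h_c/\sqrt2$, the previous case gives $\sum_{k>k^*}\tilde\omega_{(k)}/\tilde\omega_{(k^*)}=O_p(1)$. Passing from $h'$ to $h$ multiplies each ratio by at most
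$$\exp\{-(h^{-2}-h'^{-2})(H_{(k^*+1)}-H_{(k^*)})\},$$
which tends to zero in probability by (S.4). Thus the nearest respondent receives asymptotically all the weight. Its response has the limiting law defining $m_0$.

*Case $\alpha=1$.* Let $\bar K_l=K(D_{1l}/h)/\sum_{j\ge2}K(D_{1j}/h)$. For every $m$,
$$(\max_l\bar K_l)^{-1}\ge\sum_{k\le m}\exp\{-(H_{(k)}-H_{(1)})/h^2\}.$$
Since $h^{-2}\le\{1+o(1)\}h_c^{-2}$, the right side is bounded below by a variable converging in law to $\sum_{k\le m}T_1/T_k$. This series diverges almost surely, so $\max_l\bar K_l\to0$ in probability. For $\eta>0$,
$$\sum_l\bar K_le^{CH_l}1(H_l>\eta)\le\frac{n\exp\{-(h^{-2}-C)\eta\}}{\#\{l:H_l\le\eta/2\}\exp\{-\eta/(2h^2)\}}=o_p(1).$$

Given the covariates, the mean of $\sum_l\bar K_lV_lf(X_l,Y_l)$ therefore converges to $E(\delta e^{tY}f\mid X=x)$. By (S.3), its conditional variance tends to zero, and so does $\sum_l\bar K_l^2V_l^2$, in probability. Dividing by the same expression with $f=1$ completes the proof. ∎

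### S.2 Proof of Theorem 1

First let the tilt be fixed and $f$ be bounded. Given $X_1$, the indicator $\delta_1$ is independent of the other observations. Lemma 4 and dominated convergence give $E\hat P_tf\to P_{\alpha t}f$ and $E\hat\alpha\to\alpha$.

Applying Lemma 4 with $f=\min(1,\|\cdot-x\|)$ shows that the expectation on the right of (S.2) tends to zero for every $\eta$. Hence $\chi_n\to0$, and Lemma 3 gives convergence in probability.

If $f$ has polynomial growth, then $E\hat P_tf^2\le C$ by Lemma 2(ii), so the result extends by truncation. Finally, the derivative of $\sum_l\omega_{il}(t)f(X_l,Y_l)$ in $t$ is the weighted covariance of $f$ and $Y$. By Lemma 2(ii), the map $t\mapsto\hat P_tf$ has an $O_p(1)$ Lipschitz constant on bounded intervals. We may therefore replace $t$ by $\hat t$. ∎

### S.3 Proof of Theorem 2

The derivative of $m_sY(x)$ in $s$ is the variance of the density proportional to
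$$\exp[-\{y-\mu(x)\}^2/(2\sigma^2)+sy]\operatorname{expit}\{G(x)+\phi y\}.$$
The negative second derivative of its logarithm lies in $[\sigma^{-2},\sigma^{-2}+\phi^2/4]$. By the Cramér–Rao and Brascamp–Lieb inequalities, the variance lies in $[\sigma^2/(1+\phi^2\sigma^2/4),\sigma^2]$. Thus $b_\alpha$ is bounded and has constant sign, and
$$|Eb_\alpha(X)|\ge(1-\alpha)\frac{|\phi|\sigma^2\Pr(\delta=0)}{1+\phi^2\sigma^2/4}.\tag{S.5}$$
For $g$ of polynomial growth, we also have $P_{\alpha\gamma}\{g(X)Y\}=E[g(X)\{\mu(X)+b_\alpha(X)\}]$.

(i) The eigenvalues are simple, so $\hat\lambda_j\to\lambda_j$ and, with suitable signs, $\hat v_j\to v_j$. By Theorem 1, $\hat P_\gamma\{\|Z\|(|Y|+\|W\|)\}=O_p(1)$. Replacing $\hat v_j$ by $v_j$ therefore changes the coefficients of the linear system (2.3) by $o_p(1)$. By Theorem 1, that system converges to the stated normal equations. Their matrix $\operatorname{diag}(\lambda_1,\dots,\lambda_k,EWW^T)$ is nonsingular.

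(ii) The intercept equation in (2.3) reads
$$\hat P_\gamma\varepsilon=(\hat\beta-\beta_0)^T\hat P_\gamma W+\langle\hat\theta-\theta_0,\hat P_\gamma Z\rangle.\tag{S.6}$$
By Theorem 1, $\hat P_\gamma\varepsilon\to Eb_\alpha(X)$ and $\hat P_\gamma W\to EW$. Let $\Pi_m$ be the projection on $v_1,\dots,v_m$. For every $m$,
$$\|\hat P_\gamma Z\|^2\le\sum_{j\le m}(\hat P_\gamma\langle Z,v_j\rangle)^2+\hat P_\gamma\|Z-\Pi_mZ\|^2\to\sum_{j>m}\lambda_j,$$
so $\|\hat P_\gamma Z\|=o_p(1)$. None of these three averages depends on $k$. The Cauchy–Schwarz inequality and (S.5) give (ii).

(iii) If $\liminf h/h_c<1$, apply (ii) along a subsequence with $\alpha<1$. Otherwise $\alpha=1$ and $b_1=0$. By (i) and independence of the scores, the limit for fixed $k$ is then $(\beta_0,\Pi_k\theta_0)$. A diagonal argument gives $k_n\to\infty$ with $\mathcal E=o_p(1)$. ∎

### S.4 Proof of Theorem 3

Given the sample, $U(t)$ has mean $n^{-1}\sum_iY_i-\hat P_tY$. By Lemma 2(ii), its conditional variance is $O_p\{(n\nu_n)^{-1}\}$. Hence, for each $t$,
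$$U(t)\to P_\gamma Y-P_{\alpha t}Y\quad\text{in probability}.$$
The function $U$ is continuous and nonincreasing.

If $\alpha>0$, the limit is strictly decreasing and vanishes at $\gamma/\alpha$. This proves the assertions about the root. Both $\hat\gamma$ and $\gamma/\hat\alpha$ converge to $\gamma/\alpha$. For either choice, Theorem 1 gives $\hat P_{\hat t}f\to P_\gamma f$, and the proofs of Theorem 2(i) and (iii) apply with zero bias.

If $\alpha=0$ and $\phi\ne0$, the limit is the nonzero constant $-Eb_0(X)$. With probability tending to one, $U$ then has the same strict sign at both ends of any given interval. ∎

### S.5 Proof of Theorem 4

We identify $X$ with $Z$, and note that $Y=\varepsilon$. Define
$$s=\max(h,h_c)^{-2}\ \text{ in case (a)},\qquad s=\{2A/(ah^2)\}^{a/(a-1)}\ \text{ in case (b)}.$$
Let $J=s^{1/a}$ and $\tau_*=AJ/(as)$, so that $\tau_*=h^2/2$ in case (b). Then $J\to\infty$ and $r_n\asymp J^{-(a-1)/2}$. Moreover,
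$$-\log F_x(\tau_*)\sim(1-1/a)AJ\le\{1+o(1)\}\log n.\tag{S.7}$$
The equivalence is (S.1). The inequality follows from (3.1) in case (a), and from $nF_X(\tau_*)\to\infty$ in case (b). This proves the last assertion of the theorem.

**Step 1: a Lipschitz function separating donors from typical curves.** Let $\varphi(y)=\min(|y|,1)$. Draw $y$ from the law of $\xi$. Then draw $y'$ from that law reweighted by $\exp\{-u(y'-y)^2/2\}$, and set $\kappa(u)=E\varphi(y')$.

Given $y$, the derivative in $u$ is $-\operatorname{Cov}_u\{\varphi(y'),(y'-y)^2\}/2$. Its absolute value is at most $(1+y^2)/2$, because the reweighted mean of $(y'-y)^2$ decreases in $u$. Dominated convergence and $E\xi=0$ give
$$\kappa'(0+)=-\operatorname{Cov}\{\varphi(\xi),\xi^2\}/2<0.$$
Choose $u_0,\eta_0>0$ such that $\kappa(u)\le\kappa(0)-3\eta_0$ on $[u_0,2u_0]$. The set $\mathcal J=\{j:u_0\le sw_0^2\lambda_j\le2u_0\}$ has $N\asymp J$ elements. Define
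$$\bar\varphi(z)=\frac1N\sum_{j\in\mathcal J}\varphi\Big(\frac{\langle z,v_j\rangle}{\sqrt{\lambda_j}}\Big),\qquad g_n(z)=\min\Big[1,\Big\{\frac{\kappa(0)-\bar\varphi(z)}{\eta_0}-1\Big\}^+\Big].$$
The Lipschitz constant of $\bar\varphi$ is at most $\{s/(Nu_0)\}^{1/2}\asymp1/r_n$. Hence $\Delta g_n$ is 1-Lipschitz for $\Delta=c_*r_n$, where $c_*\in(0,1)$ is a small constant.

Let $Q_z$ be the law of $Z$ reweighted by $\exp(-sw_0^2\|Z-z\|^2/2)$. Under the mixture $EQ_Z$ the scores are independent, and $\varphi$ of the $j$th score has mean $\kappa(sw_0^2\lambda_j)$. Hoeffding's inequality gives
$$Eg_n(Z)\le e^{-2N\eta_0^2},\qquad EQ_Z(g_n<1)\le e^{-2N\eta_0^2}.\tag{S.8}$$

In Steps 2 and 3, assume either case (b), or case (a) with $\alpha=1$. Write $g_l=g_n(Z_l)$, and define $H_l$ and $\bar K_l$ as in Lemma 4.

**Step 2: the kernel weights concentrate on $\{g_n=1\}$.** We claim that
$$\max_l\bar K_l=o_p(1),\qquad\sum_l\bar K_l(1-g_l)=o_p(1).\tag{S.9}$$
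The first claim was proved in Lemma 4 for case (a). In case (b), it holds because the number of points within distance $h$ diverges.

For the second claim, note that $K(D_{1l}/h)\le C_ne^{-sH_l}$, with $C_n=1$ in case (a) and $C_n=c_2e^{AJ/a}$ in case (b). Given $X_1$, the mean of $\sum_lK(D_{1l}/h)(1-g_l)$ is thus at most $C_nne^{-\Lambda_{Z_1}(s)}Q_{Z_1}(g_n<1)$. By Lemma 1(ii), (S.8) and Markov's inequality, this sum is at most
$$C_nn\exp\{-AJ-2N\eta_0^2+o_p(J)\}.$$

It remains to show that
$$\sum_lK(D_{1l}/h)\ge C_nn\exp\{-AJ-o_p(J)\}.\tag{S.10}$$
In case (b), with probability tending to one, at least $nF_{X_1}(\tau_*)/2$ terms are at least $c_1$. Then (S.7) gives (S.10).

In case (a), fix $\eta>0$. By (S.1) and (S.7), $nF_{X_1}\{(1+\eta)\tau_*\}\to\infty$. So, with probability tending to one, at least $nF_{X_1}(\tau_*)/2$ indices have $H_l\le(1+\eta)\tau_*$. Since $h^{-2}\sim s$, each contributes at least $\exp[-\{1+\eta+o(1)\}AJ/a]$. Using (S.7) and letting $\eta\to0$ gives (S.10). Since $N\asymp J$, the claim (S.9) follows.

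**Step 3: the bias.** Take $G=ug_n$ with $0\le u\le\Delta$. Let $S_n=\hat P_\gamma\varepsilon$ and $\Psi_n(u)=ES_n$. Write
$$\pi_l=\operatorname{expit}(ug_l+\phi\varepsilon_l),\qquad\omega_l=\omega_{1l}(\gamma),\qquad R=\sum_l\omega_l\varepsilon_l.$$
Let $R_{-l}$ be $R$ computed without donor $l$, so that $R-R_{-l}=\omega_l(\varepsilon_l-R_{-l})$.

We have $\Psi_n(u)=E\{\delta_1\varepsilon_1+(1-\delta_1)R\}$. Given the curves and errors, the $\delta_l$ are independent Bernoulli$(\pi_l)$ variables, and $\partial_u\pi_l=g_l\pi_l(1-\pi_l)$. Differentiation gives
$$\Psi_n'(u)=E\{g_1\pi_1(1-\pi_1)(\varepsilon_1-R)\}+E\{(1-\delta_1)\Xi\},\tag{S.11}$$
where
$$\Xi=\sum_{l\ge2}g_l(1-\pi_l)\omega_l(\varepsilon_l-R_{-l}).$$
Since $ER^2\le C$, the first term of (S.11) tends to zero uniformly in $u$, by (S.8).

We next show that $\Xi$ is bounded in $L^2$. Let $\iota_l$ be the probability that $l$ is among the first two donors drawn without replacement using the weights $\omega$. Jensen's inequality gives
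$$\Xi^2\le2\sum_l\omega_l(\varepsilon_l^2+R_{-l}^2)\le2\sum_l\iota_l\varepsilon_l^2.$$
Represent the draws by independent exponential clocks with rates $K(D_{1l}/h)B_l$, where $B_l=\delta_le^{\gamma\varepsilon_l}$. Let $\tilde T_l$ be the second smallest of the other clocks. Then $\iota_l$ is the average over $\tilde T_l$ of
$$1-\exp\{-K(D_{1l}/h)B_l\tilde T_l\},$$
with $0\cdot\infty=0$. This is nondecreasing and concave in $B_l$. Since $\sum_l\iota_l\le2$, Lemma 2(i) gives $E\Xi^2\le C$.

Now take any $u=u_n\in[0,\Delta]$. Put $\pi(y)=\operatorname{expit}(\phi y)$, so that $\pi(y)e^{\gamma y}=1-\pi(y)$ and $\sup_l|\pi_l-\pi(\varepsilon_l)|\to0$. By (S.9) and Chebyshev's inequality given the curves,
$$\sum_l\bar K_lB_lf(\varepsilon_l)\to E[\{1-\pi(\varepsilon)\}f(\varepsilon)]$$
in probability, for every $f$ of polynomial growth. The same holds with $\bar K_lg_l$ in place of $\bar K_l$. Also, $\sum_l\bar K_l^2B_l^2(1+\varepsilon_l^2)=o_p(1)$. Hence $\max_l\omega_l(1+|\varepsilon_l|)$ and $\max_l|R-R_{-l}|$ are both $o_p(1)$.

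It follows that $\Xi$ converges in probability, and so in $L^1$, to
$$d_0=\operatorname{Cov}_*\{1-\pi(\varepsilon),\varepsilon\},$$
where $\operatorname{Cov}_*$ refers to the law of $\varepsilon$ reweighted by $1-\pi(\varepsilon)$. Since $\pi$ is strictly monotone, $d_0\ne0$. As $\Pr(\delta_1=0)\to1/2$, we obtain $\Psi_n'(u_n)\to d_0/2$. The mean value theorem gives
$$\max\{|\Psi_n(0)|,|\Psi_n(\Delta)|\}\ge\{|d_0|/4-o(1)\}\Delta.\tag{S.12}$$

In case (a) with $\alpha<1$, Theorem 1 and Lemma 2(ii) give $\Psi_n(0)\to Eb_\alpha(X)\ne0$, so (S.12) holds there too. By the subsequence principle, it holds for every bandwidth sequence in the theorem. Let $G_n$ be whichever of $0$ and $\Delta g_n$ attains the maximum in (S.12).

**Step 4: concentration.** We find $\eta_n$, of the order of a negative power of $J$, such that
$$E\sum_l\omega_{1l}1(D_{1l}>\eta_n)=O(J^{-q})\quad\text{for every }q.\tag{S.13}$$
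In case (b), take $\eta_n=h$.

In case (a), fix $\zeta$ with $1/2<\zeta<\min(1,a/2)$. Put $s'=J^{a/2}$ and $\tau'=2J^{\zeta-a/2}$. By Lemma 1(i), $\Lambda_{Z_1}(s')\le J^\zeta$ outside an event of probability $O(J^{-q})$ for every $q$. When this bound holds and $n$ is large,
$$F_{X_1}(\tau')\ge e^{-\Lambda_{Z_1}(s')}-e^{-s'\tau'}\ge\tfrac12\exp(-J^\zeta).$$
By (S.7), $J^\zeta=o(\log n)$. Outside a further event of probability $O(e^{-\sqrt n})$, at least $cn\exp(-J^\zeta)$ indices therefore have $H_l\le\tau'$ and $B_l\ge1$. In that case,
$$\sum_l\omega_{1l}1(H_l>2\tau')\le C\exp(J^\zeta-\tau'/h^2)\,n^{-1}\sum_le^{\gamma\varepsilon_l}.$$
Since $\tau'/h^2\ge\tau's=2J^{\zeta+a/2}$, (S.13) holds with $\eta_n=2\sqrt{\tau'}$.

Taking $d$ large in (S.2) now gives $\chi_n=o(r_n^4)$. Truncate $\varepsilon$ at $\pm1/r_n$ in the function averaged by $S_n$, leaving the weights unchanged. By Lemma 2(ii), this changes $S_n$ by $O(r_n^2)$ in $L^1$. By Lemma 3, the truncated average has variance at most $Cr_n^{-2}(n^{-1}+\chi_n)=o(r_n^2)$. Thus $S_n=ES_n+o_p(r_n)$. By (S.12), $|S_n|\ge cr_n$ with probability tending to one.

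**Step 5: conclusion.** By (S.13) and Lemma 2(ii), $E\sum_l\omega_{1l}D_{1l}\to0$. Hence $\|\hat P_\gamma Z\|\le E\|Z\|+o_p(1)$, and also $0\le\hat P_\gamma1\le1$. The intercept equation (S.6) then gives
$$|S_n|\le\{1+E\|Z\|+o_p(1)\}\,\mathcal E,$$
simultaneously for all $k$ and all solutions of (2.3). Combining this with Step 4 proves the theorem. ∎
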